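# Submodular Functions on the Weak Order of Permutations Can Be Minimized in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lovász extension turns the minimization of a submodular set function into a convex problem. Recent extensions of functions on permutations share its rounding guarantee, but do not guarantee that a global optimum can be found. We give such a guarantee for every function that is submodular on the weak order, the standard lattice of permutations. Any such function on permutations of $n$ items, given by a rational-valued evaluation oracle, can be minimized exactly with a number of evaluations and arithmetic operations polynomial in $n$. The same holds on intervals of the weak order and on the Tamari lattice of binary trees.

The algorithm uses a continuous extension to the cube of pairwise comparisons. This extension need not be convex. However, at every point we can compute a corrected gradient that gives a valid affine lower bound on all $n!$ values. For submodular functions with values in $[0,1]$, projected descent along these vectors finds an $\varepsilon$-optimal permutation in $O(n^2/\varepsilon^2)$ iterations. We also prove an analogue of Edmonds' min–max theorem for this class.

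## 1 Introduction

A continuous extension of a discrete objective is useful when fractional points can be rounded without loss and good fractional points can be found. For submodular set functions, the Lovász extension has both properties [19].

Nerem, Luo, Rafiey and Wang [20] obtained the first property for arbitrary functions on permutations. Their Birkhoff extension is continuous, can be evaluated in polynomial time, and admits lossless rounding. To escape local minima they vary a score matrix that defines the extension. They prove that a suitable score matrix exists, but the proof builds it from an optimal permutation. This leaves the second property unresolved. Is there a broad class of permutation objectives, comparable to submodular set functions, for which an extension provably leads to the global optimum?

Permutations form a lattice under the weak order, so submodularity has a standard meaning for them. The usual algorithms do not apply to this lattice. It is not modular for $n\ge3$, and it has $2^n-n-1$ join-irreducible elements.

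### 1.1 Our work

Let $\mathcal P_n$ be the set of orderings of $1,\dots,n$. Write $u\le w$ if every pair inverted in $u$ is also inverted in $w$. We minimize functions $f:\mathcal P_n\to\mathbb R$, accessed only through evaluations, that satisfy

$$f(u)+f(w)\ \ge\ f(u\wedge w)+f(u\vee w)\qquad\text{for all }u,w\in\mathcal P_n. \tag{1}$$

We call them *submodular*. This problem contains classical submodular function minimization, and the functions satisfying (1) form a cone of full dimension $n!$ (Sec. 2.1).

**An extension with a corrected gradient.** We use one variable in $[0,1]$ for each pair of items. Thresholding these variables and repairing the inconsistent comparisons gives a chain of permutations, and hence an extension $F$. For each point $x$ we compute a vector $G(x)$ with

$$F(x)-f(y)\ \le\ \langle G(x),\,x-\chi(y)\rangle\qquad\text{for all }y\in\mathcal P_n, \tag{2}$$

where $\chi(y)$ indicates the inversions of $y$. Descent and cutting-plane methods need only this consequence of convexity.

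**An insertion theorem.** The main step is Thm. 2.5. It bounds the value of any permutation from below by values near a given chain, while keeping track of selected inversions. Meets and joins can create and destroy many inversions, so the usual uncrossing proof does not give this. We instead move one item to the front at a time and control the cost with two potentials.

Our **main contributions**, for submodular $f$, are:

- A deterministic strongly polynomial minimization algorithm (Thm. 2.7).
- A projected descent method with a global convergence rate, which also works online (Thm. 2.6).
- A min–max formula for the optimal value (Property 5).
- Strongly polynomial minimization on weak-order intervals and on their efficiently computable lattice quotients, including the Tamari lattice (Cor. 2.8).

### 1.2 Related work

**Extensions and optimization.** Extensions with rounding guarantees are used in neural combinatorial optimization for sets [14], permutations [20] and other polytopes [13]. Our $F$ is the Lovász extension [19] of $f$ composed with a repair map, and $G$ plays the role of Edmonds' greedy vector [5]. Surrogate inequalities like (2) have been used for submodular maximization [21]. Given (2), our descent analysis follows [25, 9].

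**Submodularity on lattices.** The problem goes back to Topkis [24]. On distributive lattices it is solvable in strongly polynomial time [8, 11, 23], and Bach [1] gives a convex extension for products of chains. For products of diamonds, Kuivinen [18] gave a pseudo-polynomial algorithm and Fujishige et al. [7] a polynomial one. Hirai [10] relates submodularity on modular lattices to geodesic convexity. On powers of a fixed finite lattice, explicit sums of bounded-arity submodular terms can be minimized by linear programming [16].

The closest work is by Krokhin and Larose [17]. They minimize over the fibers of a lattice homomorphism, which handles powers of certain fixed non-modular lattices such as the pentagon. Each use of their reduction nests one minimization inside another. The usual decompositions of the weak order have a number of levels that grows with $n$, so this does not give a polynomial bound. We also minimize over fibers, but only inside distributive intervals and without nesting. We know of no earlier polynomial bound for the weak order or the Tamari lattice, even on the number of evaluations.

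**Ordering problems.** Minimum linear ordering problems [12] sum a submodular *set* function over the prefixes of a permutation. That is a different class, and it contains NP-hard problems.

## 2 Inversion Extension

This section constructs the extension and states its properties. Proofs are in App. A.

### 2.1 Preliminaries

We write permutations as words. Let $E=\{(i,k):1\le i<k\le n\}$ and $N=|E|$, with $n\ge2$. The inversion set $I(w)$ consists of the pairs $(i,k)\in E$ for which $k$ precedes $i$ in $w$. Its indicator vector is $\chi(w)$. We use the following standard facts (see [2, Ch. 3] and [4]).

- A subset of $E$ is an inversion set exactly when it and its complement are transitive.
- The weak order is a lattice with least element $e=12\cdots n$ and greatest element $\omega=n\cdots21$.
- The set $I(u\vee w)$ is the transitive closure of $I(u)\cup I(w)$. Meets are described in the same way by complements.
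- We have $u\le w$ exactly when $w$ is reached from $u$ by *steps*. A step replaces adjacent letters $ik$, with $i<k$, by $ki$.

Two cases of (1) will be used repeatedly. The *square inequality* says that the change in $f$ caused by a step does not increase if a step on two other letters is made first. The *hexagon inequality* says that, for letters $i<j<k$ and any context $X,Y$,

$$f(XPY)+f(XQY)\ \ge\ f(X\,ijk\,Y)+f(X\,kji\,Y)\quad\text{for }P\in\{jik,jki\},\ Q\in\{ikj,kij\}. \tag{3}$$

**Examples.** The map $w\mapsto\{i:(i,i+1)\in I(w)\}$ is onto the subsets of $\{1,\dots,n-1\}$, and it sends joins to unions and meets to intersections. Every submodular set function therefore gives a solution of (1) with the same minimum.

The permutations in which item $i$ precedes all of $i+1,\dots,k$ form an interval $[e,u]$. It follows that any monotone submodular penalty on the set of violated requests of this form satisfies (1). The same holds for requests that $k$ precede all of $i,\dots,k-1$, and for sums of these examples.

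Finally, $w\mapsto-|[e,w]|$ satisfies (1) with slack at least $1$ on incomparable pairs. Adding any function with values in $[0,\frac12]$ preserves (1), so the cone of submodular functions has dimension $n!$.

**Definition 2.1.** An interval $[a,b]$ is *split* if the letters can be divided into *low* and *high* letters, with every low letter smaller than every high letter, so that each pair in $I(b)\setminus I(a)$ has one letter of each kind. It is *rooted at* $(p,q)$ if $(p,q)\in I(b)\setminus I(a)$ and every $(i,k)\in I(b)\setminus I(a)$ has $i\le p$ and $k\ge q$.

A rooted interval is split. The words of a split interval are shuffles of one fixed low word and one fixed high word. For a high letter $k$, let $h_k(w)$ count the low letters to its right. Shuffles correspond to vectors $h$ that are nonincreasing along the high word, and $[a,b]$ corresponds to those with $h(a)\le h\le h(b)$.

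These vectors are closed under coordinatewise maximum and minimum. So the inversion sets in $[a,b]$ form an explicitly described family closed under union and intersection. A submodular function on such a family can be minimized in strongly polynomial time [8, 23]. This remains true if we require a given pair to be present or absent.

### 2.2 A continuous extension with a corrected gradient

**Definition 2.2 (Repair).** Given $S\subseteq E$, declare the pairs $(i,k)$ *in* or *out* in order of increasing $k-i$. If some $j$ with $i<j<k$ has $(i,j)$ and $(j,k)$ both in, or both out, then $(i,k)$ is *forced* to agree with them. Otherwise $(i,k)$ is in exactly when it belongs to $S$. Let $\rho(S)$ be the permutation whose inversions are the pairs declared in.

**Lemma 2.3.** *The map $\rho$ is well defined, and $\rho(I(w))=w$. Moreover:*

1. *If $S\subseteq T$, then $\rho(S)\le\rho(T)$.*
2. *If $\rho(S)\ne\rho(S\cup\{r\})$, then $[\rho(S),\rho(S\cup\{r\})]$ is rooted at $r$.*
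3. *If $c=\rho(S)$ and $S\cap I(c)\subseteq T\subseteq S\cup I(c)$, then $\rho(T)=c$.*

**Definition 2.4 (Inversion extension).** For $x\in[0,1]^E$, let

$$F(x)=\int_0^1 f\big(\rho(\{r\in E:x_r>\theta\})\big)\,d\theta .$$

Sort the pairs as $r_1,\dots,r_N$ by decreasing $x_r$, always breaking ties by a fixed order. Let $\mathrm{round}(x)$ be a permutation of least value among $\rho(\{r_1,\dots,r_t\})$ for $0\le t\le N$.

When one more pair crosses the threshold, the repaired permutation may jump across a whole rooted interval. The gradient of $F$ charges the entire change in $f$ to the root. Alg. 1 charges only the change between two minimizers to the root, and treats the two remaining parts recursively.

**Algorithm 1: Refine$(a,b)$,** for fixed $f$ and $x$.

1. If $a=b$, return.
2. Sort $I(b)\setminus I(a)$ as $r_1,\dots,r_s$ by decreasing $x_r$. Put $S_t=I(a)\cup\{r_1,\dots,r_t\}$ and $c_t=\rho(S_t)$ for $0\le t\le s$.
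3. For $t=1,\dots,s$ with $c_{t-1}\ne c_t$:
   - Let $u$ minimize $f$ over $\{w\in[c_{t-1},c_t]:r_t\notin I(w)\}$.
   - Let $v$ minimize $f$ over $\{w\in[u,c_t]:r_t\in I(w)\}$.
   - Call Refine$(c_{t-1},u)$, output the triple $(u,v,r_t)$, and call Refine$(v,c_t)$.

The intervals $[u,v]$ output by Refine$(e,\omega)$ lie end to end from $e$ to $\omega$. Each is rooted at its pair $r$, so these pairs are distinct. The **corrected gradient** $G(x)\in\mathbb R^E$ has entry $f(v)-f(u)$ at $r$ for each output $(u,v,r)$, and is zero elsewhere.

Its validity rests on the following theorem.

**Theorem 2.5 (Insertion).** *Let $f$ be submodular. Let $e=w_0\le w_1\le\dots\le w_s=\omega$ be a chain in which every interval $[w_{t-1},w_t]$ is split. For every $y\in\mathcal P_n$ there are $z_t\in[w_{t-1},w_t]$ with*

$$f(y)-f(e)\ \ge\ \sum_{t=1}^s\big(f(z_t)-f(w_{t-1})\big),$$

*such that, whenever $[w_{t-1},w_t]$ is rooted at $r$, we have $r\in I(z_t)$ if and only if $r\in I(y)$.*

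### 2.3 Properties of the inversion extension

The first property holds for every $f$. The others assume that $f$ is submodular.

**Property 1 (Continuity and rounding).** *$F$ is piecewise linear, $F(\chi(w))=f(w)$, and $f(\mathrm{round}(x))\le F(x)$. Also $|F(x)-F(x')|\le(\max f-\min f)\,\|x-x'\|_1$.*

**Property 2 (Computation).** *$G(x)$ can be computed in strongly polynomial time, using at most $2N$ classical submodular minimizations.*

**Property 3 (Global lower bound).** *For all $x\in[0,1]^E$ and $y\in\mathcal P_n$,*

$$\text{(i)}\ \ f(e)+\langle G(x),\chi(y)\rangle\le f(y),\qquad\qquad\text{(ii)}\ \ f(e)+\langle G(x),x\rangle\ge F(x).$$

*In particular, (2) holds.*

The ordinary gradient does not satisfy (2). For example, take the submodular function

| $w$ | 123 | 213 | 231 | 321 | 132 | 312 |
|---|---|---|---|---|---|---|
| $f(w)$ | 1 | 0 | −1 | 0 | 2 | 2 |

Near $(x_{12},x_{23},x_{13})=(1,\frac12,0)$ we have $F=1-x_{12}$, so this point is a local minimum that is not global. The corrected gradient there is $(-1,1,-1)$. Descent along it moves toward the optimum $\chi(231)=(1,0,1)$.

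**Property 4 (Dimension-free bound).** *If $f$ has values in $[0,1]$, then $\|G(x)\|_2^2\le12$ for all $x$.*

Next, let $\mathcal B(f)$ be the set of $g\in\mathbb R^E$ with $f(e)+\langle g,\chi(w)\rangle\le f(w)$ for all $w$, and with equality at $\omega$. This is the analogue of the base polyhedron.

**Property 5 (Min–max formula).**

$$\min_{w\in\mathcal P_n}f(w)=\max_{g\in\mathcal B(f)}\Big(f(e)+\sum_{r\in E}\min(g_r,0)\Big).$$

Minimizing a linear function of $\chi(w)$ is the NP-hard feedback arc set problem. Property 5 shows that for submodular objectives a tight bound is obtained even when transitivity is ignored.

### 2.4 Optimization procedures

**Projected descent.** Start at $x_1=(\frac12,\dots,\frac12)$. Obtain $x_{t+1}$ by clipping each coordinate of $x_t-\eta\,G_t(x_t)$ to $[0,1]$. We allow the objective $f_t$ to change between iterations, and write $F_t$ and $G_t$ for its extension and corrected gradient.

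**Theorem 2.6.** *Let $f_1,\dots,f_T:\mathcal P_n\to[0,1]$ be submodular and let $\eta=\sqrt{N/(48T)}$. Then*

$$\sum_{t=1}^TF_t(x_t)\ \le\ \min_{y\in\mathcal P_n}\sum_{t=1}^Tf_t(y)+\sqrt{3NT}.$$

*If every $f_t$ equals $f$ and $T\ge3N/\varepsilon^2$, then some $\mathrm{round}(x_t)$ has value at most $\min f+\varepsilon$.*

Here $F_t(x_t)$ is the expected loss of a random permutation that can be drawn before $f_t$ is revealed.

**Exact minimization.** Inequality (2) also supplies cutting planes.

**Theorem 2.7.** *A submodular function $f:\mathcal P_n\to\mathbb Q$ given by an evaluation oracle can be minimized deterministically in strongly polynomial time. In particular, the numbers of evaluations and arithmetic operations are bounded by a polynomial in $n$ alone.*

**Constraints and trees.** An interval of the weak order consists of the permutations that obey the precedence constraints shared by its endpoints. The objective need not be defined outside the interval (App. B).

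**Corollary 2.8.** *Thm. 2.7 also holds for submodular functions on*

1. *any given interval $[\alpha,\beta]$ of the weak order;*
2. *the image of such an interval under a lattice homomorphism computable in time polynomial in $n$. An example is the Tamari lattice of binary search trees on $n$ keys.*

## 3 Concluding remarks

Submodularity on the weak order suffices for efficient global optimization over permutations, and descent on a continuous domain realizes this guarantee.

The result does not cover general instances of the NP-hard benchmarks in [20], and we report no experiments. One corrected gradient may need $2N$ classical minimizations, and the exact algorithm uses the ellipsoid method. A faster combinatorial algorithm, perhaps based on Property 5, would be valuable. Our proof of Thm. 2.5 moves individual letters, and we do not know whether the results extend to the weak orders of the other finite Coxeter groups.

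## A Deferred Proofs

### A.1 The repair map

**Proof of Lemma 2.3.** We show by induction on $k-i$ that no pair is forced both ways. Suppose $j$ forces $(i,k)$ in and $j'$ forces it out.

- If $j<j'$, then $(j,k)$ is in and $(j',k)$ is out, so $(j,j')$ is in. Together with $(i,j)$, this forces $(i,j')$ in, a contradiction.
- If $j'<j$, then $(i,j)$ is in and $(i,j')$ is out, so $(j',j)$ is in. Together with $(j,k)$, this forces $(j',k)$ in, a contradiction.

So the resulting set and its complement are transitive. If $S$ is an inversion set, every forced decision agrees with $S$.

(1) Induct on $k-i$, and suppose $(i,k)$ is in for $S$. It cannot be forced out for $T$, since it would then be forced out for $S$. If it is forced in for $S$, it is forced in for $T$. Otherwise it lies in $S\subseteq T$. In either case it is in for $T$.

(2) The decision on $(i,k)$ depends only on input pairs with both letters between $i$ and $k$, inclusive. So adding $r=(p,q)$ can affect only pairs with $i\le p$ and $k\ge q$. If the decision on $r$ is unchanged, no later decision changes.

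(3) At each pair that is not forced in the run on $S$, the sets $S$ and $I(c)$ agree. Hence $T$ agrees with $S$ there. By induction, the two runs make the same decisions. ∎

### A.2 The insertion theorem

In this subsection the alphabet is any finite totally ordered set, and $f$ is submodular.

Fix a letter $m$. Given a word $w$, move $m$ to the front by adjacent swaps, and call the result $Rw$. Let $A(w)$ be the total change in $f$ over the swaps in which $m$ passes a smaller letter. Let $B(w)$ be the total change over those in which it passes a larger letter. Thus

$$f(Rw)=f(w)+A(w)+B(w). \tag{4}$$

**Lemma A.1.** *In (a)–(c), let $w'$ arise from $w$ by a step $ik\to ki$.*

*(a) If $i=m$, then $A(w')=A(w)$. If $k=m$, then $B(w')=B(w)$.*

*(b) If $m\notin\{i,k\}$, then $A(w')\le A(w)$ and $B(w')\ge B(w)$.*

*(c) If $i<m<k$ and $m$ is to the right of the swapped letters, then $A(w)-A(w')\ge f(Rw)-f(Rw')$.*

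*(d) If $m<j<k$ and $U$ is a possibly empty word of letters smaller than $m$, then $B(X\,kjUm\,Y)\ge B(X\,jUmk\,Y)$.*

**Proof.** (a) If $i=m$, the path from $w'$ to $Rw'$ first moves $m$ past the larger letter $k$, and then follows the path from $w$. If $k=m$, the path from $w$ first moves $m$ past the smaller letter $i$, and then follows the path from $w'$.

(b) Move $m$ to the front in $w$ and $w'$ in parallel. Suppose it passes a letter $l\notin\{i,k\}$. If $l<m$, this swap is a step, so by the square inequality it contributes no more to $A(w')$ than to $A(w)$. If $l>m$, it reverses a step, so it contributes no less to $B(w')$ than to $B(w)$.

It remains to compare the swaps with $i$ and $k$, which occur if $m$ starts to their right. In a common context they are

$$ikm\to imk\to mik\quad\text{for }w,\qquad\qquad kim\to kmi\to mki\quad\text{for }w'.$$

Write $[P]$ for the value of $f$ on the factor $P$ in this context. The required comparisons are as follows, and each is an instance of (3).

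| Order of the letters | Potential | Required inequality |
|---|---|---|
| $i<k<m$ | $A$ | $[mki]-[kim]\le[mik]-[ikm]$ |
| $m<i<k$ | $B$ | $[mki]-[kim]\ge[mik]-[ikm]$ |
| $i<m<k$ | $A$ | $[kmi]-[kim]\le[mik]-[imk]$ |
| $i<m<k$ | $B$ | $[mki]-[kmi]\ge[imk]-[ikm]$ |

(c) Let $v$ and $v'$ be the words reached just after $m$ has passed $i$ and $k$. Then $f(v)=[mik]$ and $f(v')=[mki]$. The swaps made before $m$ reaches $i$ and $k$ contribute a nonnegative amount to $A(w)-A(w')$. The swaps with $i$ contribute

$$[mik]-[imk]-[kmi]+[kim]\ \ge\ [mik]-[mki],$$

because $[mki]+[kim]\ge[imk]+[kmi]$ by (3). Using (4), we get

$$A(w)-A(w')\ \ge\ f(v)-f(v')+A(v)-A(v')\ =\ f(Rw)-f(Rw')+B(v')-B(v).$$

Finally, $B(v')\ge B(v)$ by (b).

(d) We have

$$B(X\,jUmk\,Y)=B(X\,jmUk\,Y)\le B(X\,jmkU\,Y)\le B(X\,kjmU\,Y)=B(X\,kjUm\,Y).$$

The equalities follow from (a), and the first inequality from (b). For the second, write $[P]=f(XPUY)$. Its right side minus its left side equals

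$$\big([mkj]-[kjm]-[mjk]+[jmk]\big)+\big(B(X\,mkjU\,Y)-B(X\,mjkU\,Y)\big).$$

The first term is nonnegative by (3), and the second by (b). ∎

The map $R$ preserves the weak order, and every word of $[Ra,Rb]$ begins with $m$. The next lemma transfers such a word back to $[a,b]$.

**Lemma A.2 (Lifting).** *Let $[a,b]$ be split and let $z'\in[Ra,Rb]$. There is $z\in[a,b]$ with*

$$f(z)+B(a)+A(b)\le f(z'). \tag{5}$$

*If $[a,b]$ is rooted, then $z$ and $z'$ order the two letters of the root in the same way.*

**Proof.** Reversing the order of the alphabet, while leaving the words unchanged, reverses the weak order. It preserves submodularity and roots. It exchanges $A$ with $B$, $a$ with $b$, and low with high. The statement is invariant under these exchanges, so we may assume that $m$ is low.

*Construction.* Let $\mu$ be the number of letters after $m$ in the low word. A high letter $k$ precedes $m$ exactly when $h_k>\mu$. Deleting $m$ changes $h_k$ to $\pi(h_k)$, where $\pi(h)=h$ for $h\le\mu$ and $\pi(h)=h-1$ otherwise.

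Let $h'_k$ count the low letters to the right of $k$ in $z'$. Then $\pi(h_k(a))\le h'_k\le\pi(h_k(b))$. Put

$$\tilde h_k=\max\{h_k(a),\ \min\pi^{-1}(h'_k)\}.$$

This vector is nonincreasing along the high word, lies between $h(a)$ and $h(b)$, and has $\pi(\tilde h_k)=h'_k$. It therefore defines $\tilde z\in[a,b]$ with $R\tilde z=z'$.

In the low word, let $U$ be the longest run of letters smaller than $m$ that ends just before $m$. The letter before $U$, if there is one, is some $j>m$. Call a high letter $k$ *stalled* if

$$h_k(a)\le\mu<\tilde h_k\le\mu+1+|U|.$$

That is, on the way from $a$ to $\tilde z$ it passes $m$ but goes no further than $U$.

Define $z$ by $h_k(z)=\mu$ for stalled $k$, and $h_k(z)=\tilde h_k$ otherwise. A high letter $k'$ that comes after a stalled one is either stalled or has $\tilde h_{k'}\le\mu$. So $h(z)$ is nonincreasing, and $a\le z\le\tilde z\le b$.

*The root.* Suppose the root is $(p,q)$. Since $q$ is high, $q\ne m$.

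If $p=m$, then $q$ follows $m$ in both $a$ and $z'$. It cannot pass $j$ inside $[a,b]$, because $j>p$. So $q$ is stalled or does not pass $m$. In both cases it follows $m$ in $z$.

If $p\ne m$, then $\tilde z$ and $z'$ agree on the root. The words $z$ and $\tilde z$ differ only on pairs $(i,k)$ with $i\le m$ and $k$ stalled. If a stalled letter $k$ exists, then $(m,k)\in I(b)\setminus I(a)$, and so $m<p$. Hence the root is not one of these pairs.

*The inequality.* We prove three estimates.

First, $B(z)\ge B(a)$. Go from $a$ to $z$ by moving the high letters to their final places one at a time, starting with the leftmost. If a high letter $k$ passes $m$, it also passes $U$ and $j$. The earlier high letters are then already to the left of $j$. So this part of the move replaces a factor $jUmk$ by $kjUm$, and Lemma A.1(d) applies. All other steps avoid $m$, and Lemma A.1(b) applies to them.

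Second, $A(z)-A(\tilde z)\ge f(Rz)-f(z')$. Consider any sequence of steps from $z$ to $\tilde z$. A step $mk\to km$ changes neither $A$ nor the image under $R$. Every other step swaps a letter $i$ of $U$ with a high letter $k$. Then $i<m<k$ and $m$ is to their right. Summing Lemma A.1(c) over these steps gives the estimate.

Third, $A(\tilde z)\ge A(b)$. A step in $[a,b]$ either avoids $m$ or has $m$ as its smaller letter. So this follows from Lemma A.1(a) and (b).

Combining the three estimates with (4) gives

$$f(z)=f(Rz)-A(z)-B(z)\ \le\ f(z')-A(\tilde z)-B(z)\ \le\ f(z')-A(b)-B(a).\qquad∎$$

**Proof of Thm. 2.5.** Induct on the number of letters. The case of one letter is trivial.

Let $m$ be the first letter of $y$. The words that begin with $m$ form the interval $[Re,R\omega]$, which is a copy of the weak order on the other letters. The restriction of $f$ to it is submodular. In this copy, the intervals $[Rw_{t-1},Rw_t]$ are split, and a root that avoids $m$ remains a root. By induction there are $z'_t\in[Rw_{t-1},Rw_t]$ with

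$$f(y)-f(Re)\ \ge\ \sum_t\big(f(z'_t)-f(Rw_{t-1})\big).$$

If $[w_{t-1},w_t]$ is rooted, then $z'_t$ agrees with $y$ on its root. This holds by induction when the root avoids $m$. Otherwise it holds because both words begin with $m$.

Apply Lemma A.2 to obtain $z_t\in[w_{t-1},w_t]$, which has the required agreement with $y$. By (4), inequality (5) reads

$$f(z_t)-f(w_{t-1})\ \le\ f(z'_t)-f(Rw_{t-1})+A(w_{t-1})-A(w_t).$$

The sum of the right sides is at most $f(y)-f(Re)+A(e)-A(\omega)$. In $e$, every letter before $m$ is smaller than $m$, so $A(e)=f(Re)-f(e)$. In $\omega$, every letter before $m$ is larger, so $A(\omega)=0$. The sum is therefore at most $f(y)-f(e)$. ∎

### A.3 Properties of the extension

**Proof of Property 1.** Fix the sorted order of the coordinates. Then $F(x)$ is a convex combination of the values used in $\mathrm{round}(x)$, with coefficients affine in $x$. Also $\rho(I(w))=w$. Finally, the threshold sets of $x$ and $x'$ differ only on a set of $\theta$ of measure at most $\|x-x'\|_1$. ∎

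**Proof of Property 2.** Both recursive calls made for $r_t$ omit that pair, so the recursion terminates. By Lemma 2.3(2), every minimization takes place in a split interval with one pair fixed. At most $N$ triples are output. Each accounts for two minimizations and two recursive calls, and the other work in a call is polynomial. ∎

**Proof of Property 3.** (i) Apply Thm. 2.5 to the chain output by Refine$(e,\omega)$. For an output $(u,v,r)$, let $z\in[u,v]$ be the word that the theorem provides.

If $r\notin I(y)$, then $r\notin I(z)$, and the choice of $u$ gives $f(z)\ge f(u)$. If $r\in I(y)$, then $r\in I(z)$, and the choice of $v$ gives $f(z)\ge f(v)$. In both cases $f(z)-f(u)\ge G(x)_r\,\chi(y)_r$. Summing proves (i).

(ii) Let $W(a,b)$ be the sum of $x_r\,(f(v)-f(u))$ over the outputs of Refine$(a,b)$. Put

$$T_{a,b}(\theta)=I(a)\cup\{r\in I(b):x_r>\theta\}.$$

In the notation of Alg. 1, define

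$$\Lambda(a,b)=\int_0^1\big(f(\rho(T_{a,b}(\theta)))-f(a)\big)\,d\theta=\sum_t x_{r_t}\big(f(c_t)-f(c_{t-1})\big).$$

We show $W(a,b)\ge\Lambda(a,b)$ by induction on $|I(b)\setminus I(a)|$. The case $a=e$, $b=\omega$ is the claim.

Fix $t$ with $c_{t-1}\ne c_t$. Let $u,v$ be the chosen minimizers, and put $\tau=x_{r_t}$.

Consider first the interval $[c_{t-1},u]$. For $\theta\ge\tau$ we have

$$I(c_{t-1})\subseteq T_{c_{t-1},u}(\theta)\subseteq S_{t-1}\cup I(c_{t-1}).$$

By Lemma 2.3(3), the repaired word is $c_{t-1}$. For $\theta<\tau$, the repaired word lies in $[c_{t-1},u]$, so its value is at least $f(u)$. Hence

$$\Lambda(c_{t-1},u)\ge\tau\big(f(u)-f(c_{t-1})\big).$$

Now consider $[v,c_t]$. For $\theta<\tau$ we have

$$S_t\cap I(c_t)\subseteq T_{v,c_t}(\theta)\subseteq I(c_t),$$

so the repaired word is $c_t$. For $\theta\ge\tau$, the repaired word lies in $[v,c_t]$, so its value is at least $f(v)$. Hence

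$$\Lambda(v,c_t)\ge\tau\big(f(c_t)-f(v)\big).$$

The triple $(u,v,r_t)$ contributes $\tau(f(v)-f(u))$ to $W(a,b)$. By induction, the two recursive calls contribute at least the two amounts above. Together they contribute at least $\tau(f(c_t)-f(c_{t-1}))$. Summing over $t$ completes the induction. ∎

**Proof of Property 4.** Write $G=G(x)$ and $\ell(y)=f(e)+\langle G,\chi(y)\rangle$. The entries of $G$ sum to $f(\omega)-f(e)$. So if $\bar y$ is the reversal of $y$, then $\ell(y)+\ell(\bar y)=2\nu$, where $\nu=(f(e)+f(\omega))/2\ge0$.

Property 3(i) gives $\ell\le1$. Therefore $|\ell-\nu|\le1$, and $\mathrm{Var}\,\ell(y)\le1$ for uniformly random $y$.

To bound the variance from below, we use Hoeffding's decomposition [15]. Generate $y$ by sorting independent uniform variables $V_1,\dots,V_n\in[0,1]$, so that $\chi(y)_{ik}=\mathbf 1[V_k<V_i]$. Put

$$\xi_{ik}=\chi(y)_{ik}-\tfrac12-(V_i-V_k).$$

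Each $\xi_{ik}$ has conditional mean zero given any single $V_j$. So these variables are orthogonal to each other and to every $V_j$. Each has variance $\frac14-\frac16=\frac1{12}$. Hence $\mathrm{Var}\,\ell(y)\ge\|G\|_2^2/12$. ∎

**Proof of Property 5.** For $g\in\mathcal B(f)$ and any $w$, we have

$$f(e)+\sum_r\min(g_r,0)\le f(e)+\langle g,\chi(w)\rangle\le f(w).$$

Conversely, $G(x)$ takes finitely many values, all in $\mathcal B(f)$. Let $Q$ be their convex hull. By the minimax theorem and Property 3(ii),

$$\max_{g\in Q}\min_{x\in[0,1]^E}\big(f(e)+\langle g,x\rangle\big)=\min_{x\in[0,1]^E}\max_{g\in Q}\big(f(e)+\langle g,x\rangle\big)\ge\min_xF(x)=\min f.$$

The inner minimum on the left equals $f(e)+\sum_r\min(g_r,0)$. ∎

### A.4 Optimization

**Proof of Thm. 2.6.** Fix $y$. Clipping does not increase the distance to $\chi(y)$. By (2) and Property 4,

$$\|x_{t+1}-\chi(y)\|_2^2\le\|x_t-\chi(y)\|_2^2-2\eta\big(F_t(x_t)-f_t(y)\big)+12\eta^2.$$

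The initial squared distance is $N/4$. Summing gives

$$\sum_t\big(F_t(x_t)-f_t(y)\big)\le\frac{N}{8\eta}+6\eta T=\sqrt{3NT}.$$

The last statement follows from Property 1. ∎

**Proof of Thm. 2.7.** We use two known results.

- **Ellipsoid method** [8, Thm. 6.4.1]. Given a strong separation oracle for a rational polyhedron in $\mathbb R^N$ of facet complexity at most $\varphi$, one can decide whether it is empty in oracle time polynomial in $N$ and $\varphi$. The oracle's answers are assumed to have size polynomial in its queries.
- **Frank–Tardos rounding** [6]. Given $g\in\mathbb Q^N$ and a positive integer $K$, one can compute an integer vector $\tilde g$ such that $\langle\tilde g,d\rangle$ and $\langle g,d\rangle$ have the same sign for all integer vectors $d$ with $\|d\|_1<K$. The size of $\tilde g$ and the number of arithmetic operations are polynomial in $N$ and $\log K$, and all intermediate numbers have polynomial size.

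Run the first algorithm with $\varphi=O(N)$ large enough to describe the empty set and every single $0/1$ point. Answer its queries as follows.

If $x\notin[0,1]^E$, return a violated coordinate bound. Otherwise record $\mathrm{round}(x)$ and compute $G(x)$. If $G(x)=0$, stop, since $\mathrm{round}(x)$ is then optimal by (2). If not, let $D$ be the least common denominator of the entries of $x$, and return the Frank–Tardos rounding of $G(x)$ with $K=DN+1$.

The size of each answer is bounded by a fixed polynomial in the size of the query, independently of $f$. So the ellipsoid algorithm has a time bound polynomial in $n$ alone. Run it for at most that long, and output the best recorded permutation. By Property 2, the whole procedure is strongly polynomial.

Let $y^*$ be a minimizer, and suppose that no recorded permutation is optimal. At every query in the cube,

$$\langle G(x),x-\chi(y^*)\rangle\ge F(x)-f(y^*)\ge f(\mathrm{round}(x))-f(y^*)>0.$$

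The vector $D(x-\chi(y^*))$ is integral and has $\ell_1$-norm less than $K$, so the rounding preserves this strict inequality. Every answer is therefore a valid separation both for $\{\chi(y^*)\}$ and for the empty set. The ellipsoid algorithm would have the same run on these two polyhedra, which contradicts its correctness. ∎

## B Extensions to Constraints and Trees

**Proof of Cor. 2.8.** (1) We first check Thm. 2.5 for $f$ defined only on $L=[\alpha,\beta]$, for a chain from $\alpha$ to $\beta$, and for $y\in L$.

A word belongs to $L$ exactly when it respects every pair that $\alpha$ and $\beta$ order in the same way. Since $m$ is first in $y$, no letter is required to precede $m$. So $L$ is closed under moving $m$ to the left.

Every word used in Lemmas A.1 and A.2 is reached from words of $L$ by moving $m$ left and by passing to words that lie between two others in the weak order. Both lemmas therefore hold inside $L$.

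The words of $L$ that begin with $m$ form the interval $[R\alpha,R\beta]$, so the induction applies. Since $R\alpha\ge\alpha$, all letters before $m$ in $\alpha$ are smaller than $m$. Since $R\beta\le\beta$, all letters before $m$ in $\beta$ are larger. Thus $A(\alpha)=f(R\alpha)-f(\alpha)$ and $A(\beta)=0$, as the last step of the proof requires.

Now use variables only for the pairs in $I(\beta)\setminus I(\alpha)$. Define $F(x)=f(\alpha)+\Lambda(\alpha,\beta)$. Take $G(x)$ from Refine$(\alpha,\beta)$, and round to the best word $c_t$ of that call. The proofs of Properties 1–3 and Thm. 2.7 apply with $\alpha,\beta$ in place of $e,\omega$.

(2) If $\phi:L\to K$ is a surjective lattice homomorphism and $g$ is submodular on $K$, then $g\circ\phi$ is submodular on $L$. The image of a minimizer of $g\circ\phi$ minimizes $g$. Inserting the letters of a permutation from right to left into a binary search tree is such a homomorphism onto the Tamari lattice [3, 22]. ∎

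These trees have a fixed left-to-right order of keys, unlike the leaf-labeled trees considered in [20].

## C Comparison with the Birkhoff Extension

One might hope that a suitable Birkhoff decomposition gives a convex extension of every submodular function. This already fails for three items.

**Proposition C.1.** *For $n=3$, fix any rule, independent of $f$, that writes each doubly stochastic matrix as a convex combination of permutation matrices. The induced extension of some submodular function is not convex.*

**Proof.** Let $J$ be the matrix with all entries $\frac13$. It is the average of the matrices of $\{123,231,312\}$, and also of those of $\{132,213,321\}$.

For $w\notin\{123,321\}$, the indicator function of $w$ is submodular, because incomparable words in $\mathcal P_3$ have meet $123$ and join $321$. This indicator vanishes on one of the two triples. If its extension is convex, then the extension is at most $0$ at $J$, so the rule gives $w$ weight zero at $J$.

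This cannot hold for all four such words, because $J$ is not a combination of the matrices of $123$ and $321$. ∎
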